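# Square-Root Acceleration of Local Generalized Edge-Consensus Learning by Edge Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—Local Generalized Edge-Consensus Learning (Local G-ECL) has a mixing matrix and a second, independent set of edge weights. Its known convergence bound is best when these weights are zero. We ask whether they can speed up the method, and by how much. If they commute with the mixing matrix, the network factor in the non-convex communication complexity is at least the inverse spectral gap. Non-commuting weights reduce this factor to its square root, with no momentum, inner loop, or additional message. On a ring of $n$ workers with uniform mixing, one explicit formula improves $n^2$ to $O(n\log^4 n)$. On every bounded-degree network without long unbranched chains, a joint choice of the two sets of weights gives the square root with no logarithmic loss. A matching lower bound shows that this is the best order for bounded weights.**

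***Index Terms*—Communication complexity, decentralized learning, edge weights, primal-dual optimization, spectral gap.**

## I. Introduction

In decentralized Federated Learning (FL), workers with different data train one model by exchanging messages with their neighbors. Correcting each local gradient by a dual variable removes most of the effect of data heterogeneity. The effect of the network remains. It is measured by the mixing parameter $p$, which is of order $n^{-2}$ on a ring of $n$ workers.

Existing methods fall into two groups. In the first, each worker carries only a model and a correction vector between rounds. This group contains Edge-Consensus Learning (ECL) [3], its generalizations G-ECL [2] and Local G-ECL [1], EXTRA [4], gradient tracking [5], and Local Exact-Diffusion (LED) [6]. The best known non-convex bounds for this group have network factor $p^{-1}$ [5]–[7]. The second group reaches $p^{-1/2}$ by adding Chebyshev acceleration, through inner loops [8], [9] or further stored variables [10].

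Local G-ECL differs from the usual first-group methods in having a free weight $\alpha_{i|j}$ on every edge. These weights enter the bound of Tyou et al. [1] only as a cost, and their experiments set them to zero. We show that the weights can close the gap between the two groups. The contributions are as follows.

**(C1) Acceleration of the unmodified algorithm.** On the ring, $\alpha_{j|j+1}\propto\sin^2(\pi j/n)$ gives network factor $O(n\log^4n)$. On every bounded-degree graph in which each worker is near a worker with at least three neighbors, suitable weights give $O(p_*^{-1/2})$. Here $p_*$ has the order of the best mixing parameter available on the graph. Both results allow any number of local updates and need no gradient similarity assumption.

**(C2) Limits of tuning.** Weights that commute with the mixing matrix have network factor $\Omega(p^{-1})$, and all bounded weights have $\Omega(p_*^{-1/2})$. Non-commutativity is therefore necessary for (C1), and the square root is optimal.

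**TABLE I. Network factors in the number of rounds needed for squared gradient norm $\varepsilon$**

| Method | Factor of $1/\varepsilon$ | Factor of $\sigma/(\sqrt K\varepsilon^{3/2})$ | Added acceleration |
|---|---|---|---|
| Local G-ECL [1] | $p^{-2}$ | $p^{-2}$ | none |
| LED [6] | $p^{-1}$ | $p^{-1/2}$ | none |
| Multi-gossip methods [8], [9] | $\widetilde O(p^{-1/2})$ | absent | inner loop |
| Local G-ECL, commuting weights (Theorem 6) | $\Omega(p^{-1})$ | – | none |
| **Local G-ECL, Design 1 (ring)** | $\widetilde O(p^{-1/2})$ | $\widetilde O(p^{-1/4})$ | none |
| **Local G-ECL, Design 2** | $\Theta(p_*^{-1/2})$ | $O(p_*^{-1/4})$ | none |

All upper bounds also contain the term $\sigma^2/(nK\varepsilon^2)$, where $\sigma^2$ is the gradient variance.

## II. Related Works

*Symbols and Notation*

- $\mathcal G$: a connected graph on $n$ workers with degrees at most $d$.
- $\mathcal L$, $p_*$: the unweighted Laplacian of $\mathcal G$ and its second-smallest eigenvalue.
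- $f=\frac1n\sum_if_i$: the objective.
- $\eta$, $K$, $R$: the step size, the number of local updates, and the number of rounds. We put $\tau=K\eta$.
- $W$: the mixing matrix. We put $B=I-W$.
- $A$: the Laplacian with edge weights $a_{ij}=\tau\alpha_{i|j}/2$, where $\alpha_{i|j}=\alpha_{j|i}\ge0$.
- $\Pi=I-\frac1n\mathbf 1\mathbf 1^\top$.

### A. Local G-ECL

Stack the local models and dual variables as rows of $X$ and $\Lambda$. All workers start at $x_0$, and $\Lambda^{(0)}=0$. Let $G^{(r),k}$ collect the stochastic gradients at $X^{(r),k}$, and let $G^{(r)}=\frac1K\sum_{k<K}G^{(r),k}$. Algorithm 1 of [1] is

$$
\begin{aligned}
X^{(r),0}&=X^{(r)},\qquad X^{(r+1)}=X^{(r),K},\\
X^{(r),k}&=WX^{(r)}-\eta\sum_{j<k}\big(G^{(r),j}-\Lambda^{(r)}\big)\qquad(1\le k\le K),\\
\Lambda^{(r+1)}&=\Lambda^{(r)}+B\big(G^{(r)}-\Lambda^{(r)}\big)-\tau^{-1}AWX^{(r)}.
\end{aligned}\tag{1}
$$

Workers exchange their rows of $X^{(r+1)}$ and $G^{(r)}-\Lambda^{(r)}$. These determine the rows of $WX^{(r)}$, so a nonzero $A$ needs no further message. For $K=1$, the choice $A=0$ is gradient tracking, and $A=B$ is ECL [2], which then has the recursion of EXTRA.

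### B. Weight Design and Acceleration

The unified analysis [7] takes its matrices to be polynomials in $W$, so they commute. Colla and Hendrickx [11] optimize mixing weights numerically and report gains of up to a factor of four on small graphs. França and Bento [13] obtain a square-root speedup for over-relaxed ADMM, which stores variables on edges, on a quadratic averaging problem.

The closest work on the underlying dynamics is by Hao and Barooah [12]. For a continuum model of a chain of double integrators, they show that mildly heterogeneous symmetric gains leave the stability margin at order $n^{-2}$. They reach $n^{-1}$ with asymmetric gains. Our weights are symmetric and strongly heterogeneous.

### C. Remaining Issues

**(P1)** No choice of $\alpha$ is known to improve on the factor $p^{-1}$ of the special cases $A=0$ and $A=B$.

**(P2)** The best order that tuning (1) can achieve is unknown.

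## III. Edge-Weight Designs and Their Connection to Damped Waves

### A. Local G-ECL as a Damped Wave

*Proposition 1:* Let $W$ be invertible, and put $Y_r=\Pi WX^{(r)}$, $Y_{-1}=0$ and $G^{(-1)}=0$. For $r\ge0$,

$$W^{-1}Y_{r+1}-2Y_r+(W+A)Y_{r-1}=-\tau\Pi\big(G^{(r)}-G^{(r-1)}\big).\tag{2}$$

*Proof:* The case $r=0$ follows from the initialization. For $r\ge1$, substitute $\tau\Lambda^{(t)}=X^{(t+1)}-WX^{(t)}+\tau G^{(t)}$ with $t=r-1,r$ into the dual update, and apply $\Pi$. ■

Put $S=A+B^2W^{-1}$ and $N=W^{-1}-W-A$. The left side of (2) equals

$$(Y_{r+1}-2Y_r+Y_{r-1})+\tfrac12N(Y_{r+1}-Y_{r-1})+\tfrac12S(Y_{r+1}+Y_{r-1}).\tag{3}$$

This is a wave equation with stiffness $S$ and damping $N$. If $A=B$, its slowest wave oscillates with period of order $p^{-1/2}$ but survives for order $p^{-1}$ rounds, because $B$ hardly damps smooth vectors. A non-commuting $A$ can move the energy of this wave into vectors that $B$ damps strongly.

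### B. Two Designs

**Design 1 (ring).** For $j\in\mathbb Z_n$, set

$$W_{j,j\pm1}=\tfrac18,\qquad W_{jj}=\tfrac34,\qquad a_{j,j+1}=\tfrac18\sin^2(\pi j/n).$$

A wave approaching worker $0$ slows down and shortens until mixing absorbs it. This idea is borrowed from acoustic black holes [14].

The second design borrows the vibration absorber of mechanics [15]. Some workers are attached weakly to a stiff backbone formed by the others. Call $\mathcal G$ *$(d,\ell)$-branching* if every worker is within distance $\ell$ of a worker of degree at least three. Every graph with degrees between $3$ and $d$ qualifies with $\ell=0$.

*Proposition 2:* There is $C=C(d,\ell)$ with the following property. Every $(d,\ell)$-branching graph with $n\ge C$ has a set $\mathcal T$ of workers, distinct neighbors $t'\notin\mathcal T$ of the workers $t\in\mathcal T$, and a subgraph on the complement of $\mathcal T$ whose Laplacian $\mathcal L'$ satisfies, for all $x\in\mathbb C^n$,

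$$p_*\min_{c\in\mathbb C}\sum_{i\notin\mathcal T}|x_i-c|^2\le C\,x^*\mathcal L'x,\tag{4}$$

$$\sum_{i\notin\mathcal T}|x_i|^2\le C\Big(\sum_{t\in\mathcal T}|x_{t'}|^2+x^*\mathcal L'x\Big).\tag{5}$$

The proof is in Appendix E. For an explicit example, take $n$ even and join each $i\in\mathbb Z_n$ to $i\pm1$ and $i\pm2$. The even workers form the backbone, $\mathcal T$ consists of the odd workers, and $t'=t-1$.

**Design 2 (branching graphs).** Let $\mu=\sqrt{p_*}/(8d^2)$, and let $B_{\mathcal T}$ be the Laplacian with weight $\mu$ on each edge $\{t,t'\}$. Set

$$A=\mathcal L'/(4d),\qquad W=I-A-B_{\mathcal T}.$$

For $n<C(d,\ell)$, set $A=B=\mathcal L/(4d)$.

## IV. Analysis of the Designs

*Notations:* $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_2$ is the operator norm, and $M[y]=y^*My$. A bar over $x$ denotes the average over workers. The constants $c,C$ and those in $\lesssim$ are absolute, except that they may depend on $(d,\ell)$ for branching graphs. We put

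$$\Delta=f(x_0)-\min f,\qquad \zeta^2=\frac1n\sum_i\|\nabla f_i(x_0)-\nabla f(x_0)\|^2.$$

Our error measure is the gradient measure of [1] plus the consensus error:

$$\mathcal M_r=\frac1K\sum_{k<K}\mathbb E\|\nabla f(\bar x^{(r),k})\|^2+\frac{L^2}n\mathbb E\|\Pi X^{(r)}\|^2.$$

### A. Theoretical Assumptions

*Assumption 1 (Mixing):* $W$ is symmetric, doubly stochastic and supported on $\mathcal G$, and $p:=1-\|W\Pi\|_2^2>0$.

*Assumption 2 (Objective):* Each $\nabla f_i$ is $L$-Lipschitz, and $f$ attains its minimum.

*Assumption 3 (Noise):* Given the past, the stochastic gradients are unbiased, independent across workers, and of variance at most $\sigma^2$.

Since $B\preceq\mathcal L$, every mixing matrix has $p\le2p_*$. The matrix $I-\mathcal L/(4d)$ has $p\ge p_*/(4d)$.

### B. Convergence Rate and Communication Complexity

Call $(W,A)$ *regular* if $W\succeq\frac12I$ and $0\preceq A\preceq B$. Both designs are regular, because $B_{ii}\le\frac14$ and $a_{ij}\le W_{ij}$. For a regular pair,

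$$A+B^2\preceq S\preceq2B\preceq I,\qquad N\succeq B.\tag{6}$$

The symbol of (2) is $Q(z)=(zI-W)^2W^{-1}+A$. For $z=e^{\mathrm i\theta}$ and $\omega=|z-1|$,

$$z^{-1}Q(z)=\cos\theta\,S-\omega^2I+\mathrm i\sin\theta\,N.\tag{7}$$

*Definition:* For $0<\gamma\le1$, a regular pair is *$\gamma$-damped* if

$$\|Q(z)y\|\ge\gamma(\omega+\gamma)\|y\|\quad\text{for all }|z|=1\text{ and all complex }y\perp\mathbf 1.\tag{8}$$

The analysis shows that (8) forces decay at rate $\gamma$, verifies (8) for each design, and then treats the gradients as a forcing term. Complete proofs are in the Appendix.

*Lemma 1 (Decay):* Let $(W,A)$ be $\gamma$-damped. Let $\Phi_r$ solve (2) with zero right side for $r\ge1$, starting from $\Phi_0=0$ and $\Phi_1=W\Pi$. Then

$$\|\Phi_r-\Phi_{r-1}\|_2+\gamma\|\Phi_r\|_2\lesssim e^{-c\gamma r}.$$

*Lemma 2 (Ring):* Design 1 is $\gamma$-damped with $\gamma=c/(n\log^4n)$.

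*Lemma 3 (Branching graphs):* Design 2 is $\gamma$-damped with $\gamma=c\sqrt{p_*}$.

*Theorem 4 (Convergence rate):* Let Assumptions 1–3 hold, let $(W,A)$ be $\gamma$-damped, and put $V=\gamma^{-1}+(n\gamma^2)^{-1}$. If $\tau L\le c\gamma$, then for all $K$ and $R$,

$$\frac1R\sum_{r<R}\mathcal M_r\lesssim\frac{\Delta}{\tau R}+\frac{\tau^2L^2\zeta^2}{\gamma^3R}+\frac{\tau L\sigma^2}{nK}+\frac{\tau^2L^2V\sigma^2}{K}.$$

Choosing $\tau L=c\min\{\gamma,\ \sqrt{K\varepsilon/V}/\sigma,\ nK\varepsilon/\sigma^2\}$ gives the following bound.

*Corollary 5 (Communication complexity):* The average of $\mathcal M_r$ is at most $\varepsilon$ after

$$R=O\left(\frac{L\Delta+\zeta^2}{\gamma\varepsilon}+\frac{\sqrt V\,L\Delta\sigma}{\sqrt K\varepsilon^{3/2}}+\frac{L\Delta\sigma^2}{nK\varepsilon^2}\right)$$

rounds. For Design 1, $\gamma^{-1}=O(n\log^4n)$ and $V=O(n\log^8n)$. For Design 2, both $\gamma^{-1}$ and $V$ are $O(p_*^{-1/2})$, since $p_*\gtrsim n^{-2}$.

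### C. Lower Bounds

Fix $L$ and the parameters $(W,A,\eta,K)$. Their *network factor* $\Gamma$ is the infimum of the numbers $\Gamma_1$ for which some finite $\Gamma_2$ satisfies

$$\sum_{r<R}\mathcal M_r\le\Gamma_1L\Delta+\Gamma_2\zeta^2\tag{9}$$

for all $R$, all $x_0$, and all noiseless problems obeying Assumption 2. Thus $\Gamma$ is the best coefficient of $L\Delta/\varepsilon$ in a bound of the form of Corollary 5, however much is charged for heterogeneity. Theorem 4 gives $\Gamma\lesssim1/\gamma$ when $\tau L=c\gamma$.

*Theorem 6 (Limits of tuning):* Let $W\succ0$ satisfy Assumption 1, let $\eta$ and $K$ be arbitrary, and put $\bar a=\max a_{ij}$.

1. If $AW=WA$, then $1+\Gamma\ge1/(2p)$.
2. For every $A$, we have $1+\Gamma\ge\big(8(1+6d\bar a)p_*\big)^{-1/2}$.
3. If $W\succeq\frac12I$ and $\Gamma<\infty$, then $\bar a=O(\log^2n)$.

*Corollary 7 (Optimal tuning):* On every $(d,\ell)$-branching graph and for every $K$, the infimum of $1+\Gamma$ over $W\succ0$, $0\le a_{ij}\le1$ and $\eta$ is $\Theta(p_*^{-1/2})$. Over commuting pairs it is $\Omega(p_*^{-1})$.

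For $W\succeq\frac12I$, parts 2 and 3 show that unbounded weights can gain at most a further factor $O(\log n)$.

### D. Comparison With Previous Results

*a) Methods without added acceleration:* The leading factor is the square root of the best previous one [5]–[7] and the fourth root of the one in [1], up to logarithms on the ring. By Theorem 6, no sharper analysis of $A=0$ or $A=B$ could give this improvement. To our knowledge, this is the first accelerated non-convex bound for a constant-coefficient method that carries only a model and one correction vector per worker.

*b) Chebyshev-accelerated methods:* The order $p^{-1/2}$ is worst-case optimal for gossip-based first-order methods [8], [9]. Corollary 5 attains it when $K$ is large enough for the first term to dominate. For small $K$, it has a middle term that the inner-loop methods avoid.

## V. Conclusion

The edge weights of Local G-ECL can reduce its network factor from the inverse spectral gap to the square root of that quantity. They must fail to commute with the mixing matrix to do so, and on branching graphs the square root is the exact optimal order for bounded weights.

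The results concern orders of growth. The constants in Proposition 2 are large, and its proof gives existence without an efficient construction. The logarithms on the ring, other graphs with long chains, and unbounded degrees remain open.

## Appendix: Proofs

### A. Proof of Lemma 1

The argument is a discrete, quantitative form of the Gearhart–Prüss principle [16]. Let real vectors $y_r\perp\mathbf 1$ solve the homogeneous recursion, and define

$$\mathcal E_r=\|y_{r+1}-y_r\|^2+\tfrac12\big(S[y_{r+1}]+S[y_r]\big).$$

Pairing (3) with $y_{r+1}-y_{r-1}$ gives $\mathcal E_r-\mathcal E_{r-1}=-\frac12N[y_{r+1}-y_{r-1}]\le0$. Condition (8) at $z=1$ gives $S\succeq\gamma^2I$ on $\mathbf 1^\perp$. With (6), this yields

$$\gamma\|y_r\|+\|W^{-1}y_{r+1}-y_r\|\lesssim\sqrt{\mathcal E_r}\le\sqrt{\mathcal E_0}.\tag{10}$$

Take an integer $m\ge8/\gamma$. Let $\chi_r=\sin^2(\pi r/m)$ for $0\le r\le m$, and $\chi_r=0$ otherwise. The sequence $\chi_ry_r$ solves the recursion with right side

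$$g_r=(\chi_{r+1}-\chi_{r-1})(W^{-1}y_{r+1}-y_r)+(\chi_{r+1}-2\chi_r+\chi_{r-1})y_r.$$

By (10), $\sum_r\|g_r\|^2\lesssim\mathcal E_0/m$.

For any $y\perp\mathbf 1$, the real part of (7) and $S\preceq I$ give $S[y]\le\frac32\omega^2\|y\|^2+\|Qy\|\|y\|$. Hence (8) implies

$$\omega^2\|y\|^2+S[y]\lesssim\gamma^{-2}\|Qy\|^2.$$

By Parseval's identity, the energies $\widetilde{\mathcal E}_r$ of the sequence $\chi_ry_r$ satisfy $\sum_r\widetilde{\mathcal E}_r\lesssim\mathcal E_0/(\gamma^2m)$.

When $r,r+1\in[m/4,3m/4]$, we have $\mathcal E_m\le\mathcal E_r\lesssim\widetilde{\mathcal E}_r+m^{-2}\|y_r\|^2$. Summing over these $r$ gives $\mathcal E_m\lesssim\mathcal E_0/(\gamma m)^2$. The energy therefore halves every $O(1/\gamma)$ rounds. Apply this to $y_r=\Phi_rv$ and use (10). ■

### B. Proof of Theorem 4

Define

$$D_r=\max_{k<K}\frac1n\sum_i\mathbb E\|x_i^{(r),k}-\bar x^{(r)}\|^2,\quad \delta_r=\mathbb E\|\bar x^{(r+1)}-\bar x^{(r)}\|^2,\quad e_r=\mathbb E\|\nabla f(\bar x^{(r)})\|^2.$$

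Unmarked sums run over $r<R$. Split $G^{(r)}=H_r+U_r+Z_r$, where $H_r$ has rows $\nabla f_i(\bar x^{(r)})$ and $Z_r$ is the mean noise in round $r$. Then $\mathbb E\|U_r\|^2\le nL^2D_r$. The $Z_r$ are martingale differences with $\mathbb E\|Z_r\|^2\le n\sigma^2/K$.

With $H_{-1}=0$, Proposition 1 gives

$$Y_r=-\tau\sum_{t<r}\Big[\Phi_{r-t}(H_t-H_{t-1})+(\Phi_{r-t}-\Phi_{r-t-1})(U_t+Z_t)\Big].$$

Here $\|\Pi H_0\|^2=n\zeta^2$ and $\mathbb E\|H_{t+1}-H_t\|^2\le nL^2\delta_t$. Apply Lemma 1, using orthogonality for the noise and Young's convolution inequality for the other terms:

$$\frac1n\sum_{r\le R}\mathbb E\|Y_r\|^2\lesssim\tau^2\Big(\frac{\zeta^2}{\gamma^3}+\frac{L^2}{\gamma^4}\sum\delta_r+\frac{L^2}{\gamma^2}\sum D_r+\frac{R\sigma^2}{\gamma K}\Big).\tag{11}$$

Eliminating $\Lambda^{(r)}$ from (1) gives, for $k\ge1$,

$$X^{(r),k}=\Big(1-\frac kK\Big)WX^{(r)}+\frac kKX^{(r+1)}-\eta\sum_{j<k}\big(G^{(r),j}-G^{(r)}\big).$$

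The matrix $H_r$ cancels in the last sum, and $\Pi X^{(r)}=W^{-1}Y_r$. Therefore

$$D_r\lesssim\frac1n\mathbb E\big(\|Y_r\|^2+\|Y_{r+1}\|^2\big)+\delta_r+\tau^2L^2D_r+\frac{\tau^2\sigma^2}K.$$

The rows of $\Lambda^{(r)}$ sum to zero, so $\delta_r\le3\tau^2\big(e_r+L^2D_r+\sigma^2/(nK)\big)$. Combine these two bounds with (11). For $\tau L\le c\gamma$, the terms in $D_r$ on the right can be absorbed, which leaves

$$L^2\sum D_r\lesssim\tau^2L^2\Big(\frac{\zeta^2}{\gamma^3}+\frac1{\gamma^2}\sum e_r+\frac{RV\sigma^2}K\Big).\tag{12}$$

Smoothness gives

$$\mathbb Ef(\bar x^{(r+1)})\le\mathbb Ef(\bar x^{(r)})-\tfrac\tau2e_r+\tfrac\tau2L^2D_r+\tfrac L2\delta_r.$$

Hence $\sum e_r\lesssim\Delta/\tau+L^2\sum D_r+R\tau L\sigma^2/(nK)$. Insert (12), absorb $\sum e_r$, and use $\mathcal M_r\le2e_r+3L^2D_r$. ■

### C. Proof of Lemma 2

The following consequence of the failure of (8) is used for both designs.

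*Lemma 8:* Let $(W,A)$ be regular, let $S\succeq\mu_0^2I$ on $\mathbf 1^\perp$, and let $\gamma\le\mu_0/10$. If the pair is not $\gamma$-damped, there are $|z|=1$ and a unit vector $y\perp\mathbf 1$ with

$$\|Q(z)y\|\le2\gamma\omega,\qquad B[y]\le3\gamma,\qquad\mu_0/2\le\omega\le\sqrt{8\gamma}.\tag{13}$$

*Proof:* Take $z$ and a unit $y$ violating (8). By (7), both $|\cos\theta\,S[y]-\omega^2|$ and $|\sin\theta|\,N[y]$ are less than $\gamma(\omega+\gamma)$.

Since $S\preceq I$ and $\gamma\le1/10$, the first bound excludes $\omega\ge1$. Thus $\cos\theta>\frac12$, and the same bound excludes $\omega<\mu_0/2$. In particular, $\gamma(\omega+\gamma)\le2\gamma\omega$.

Now $|\sin\theta|\ge\sqrt3\,\omega/2$ gives $B[y]\le N[y]\le3\gamma$. Finally, $\omega^2\le2B[y]+2\gamma\le8\gamma$. ■

For a sequence $(v_k)_{k\ge1}$, put $w_k=kv_k$ and $w_0=0$, and define

$$(Jv)_k=k(2w_k-w_{k-1}-w_{k+1}).$$

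Hardy's inequality states that $\sum_{k=1}^M|w_k|^2/k^2\le4\sum_{k=1}^M|w_k-w_{k-1}|^2$. It gives $J\succeq\frac14I$ on finitely supported sequences. A subscript on a norm below restricts the index range.

*Lemma 9:* For all sufficiently large $m$, all $\nu\ge0$ and all $v$,

$$\|v\|_{[1,m]}\lesssim\log^2m\,\Big(\|v\|_{[m/4,4m]}+\frac{\|(J-\nu^2)v\|_{[1,4m]}}{1+\nu}\Big).$$

*Proof:* First let $v$ be a unit vector supported in $[1,2m]$, and put $h=4\log m$. We claim that

$$\|(J-\nu^2)v\|\gtrsim(1+\nu)/h^2.\tag{14}$$

Put $\kappa^2=\nu^2-\frac14$. If $\kappa^2\le-h^{-2}$, the claim follows from $J\succeq\frac14I$. Assume $\kappa^2>-h^{-2}$.

Under $v\mapsto\phi(x)=(2\pi)^{-1/2}\sum_kv_ke^{\mathrm ikx}$, the operator $J$ becomes $\phi\mapsto-(4\sin^2(x/2)\phi')'$ on $(0,2\pi)$. The substitution $t=\log\tan(x/4)$, $\psi=\sqrt{2\sin(x/2)}\,\phi$ is an isometry into $L^2(\mathbb R)$. Since $\sin(x/2)=\operatorname{sech}t$, it gives

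$$\psi''+\kappa^2\psi=-\tfrac34\operatorname{sech}^2(t)\,\psi-g,\qquad\|g\|_{L^2}=\|(J-\nu^2)v\|.$$

The bounds $|\phi|,|\phi'|\lesssim m^{3/2}$ give $|\psi|+|\psi'|\lesssim m^{3/2}e^{-|t|/2}$. For $0\le u\le h$, we have $|\cos\kappa u|\lesssim1$ and $|\kappa^{-1}\sin\kappa u|\lesssim\min\{u,h/(1+\nu)\}$. Variation of constants from $h$ therefore gives, for $0\le t\le h$,

$$|\psi(t)|\lesssim\frac h{\sqrt m}+\frac{h^{3/2}\|g\|_{L^2}}{1+\nu}+\int_t^hu\operatorname{sech}^2(u)\,|\psi(u)|\,du.$$

Gronwall's inequality removes the integral at the cost of a constant. The same argument applies on $[-h,0]$, and the norm of $\psi$ outside $[-h,h]$ is $O(m^{-1/2})$. Thus

$$1\lesssim h^{3/2}m^{-1/2}+h^2\|g\|_{L^2}/(1+\nu),$$

which proves (14).

For general $v$, let $\delta$ denote the sum in parentheses in the lemma. Put $\chi_k=\chi(k/m)$, where $\chi$ is a fixed smooth cutoff equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The $k$-th entry of $J(\chi v)-\chi Jv$ is

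$$-k\big[(\chi_{k+1}-\chi_k)(w_{k+1}-w_{k-1})+(\chi_{k+1}-2\chi_k+\chi_{k-1})w_{k-1}\big],\tag{15}$$

and it vanishes outside $[m,2m]$.

To bound the differences of $w$, take an $O(1/m)$-Lipschitz cutoff $\rho$ that equals $1$ on $[m-1,2m+1]$ and is supported in $[m/2,3m]$. Summation by parts gives

$$\sum_k|\rho_{k+1}w_{k+1}-\rho_kw_k|^2=\operatorname{Re}\sum_k\Big[\rho_k^2\bar v_k(Jv)_k+(\rho_{k+1}-\rho_k)^2\bar w_kw_{k+1}\Big]\lesssim(1+\nu)^2\delta^2.$$

So the sequence (15) has norm $O((1+\nu)\delta)$. Applying (14) to $\chi v$, after normalization, finishes the proof. ■

*Proof of Lemma 2:* Let $\hat y$ be the unitary discrete Fourier transform of $y\perp\mathbf 1$. Put

$$\beta_k=(e^{2\pi\mathrm ik/n}-1)/\sqrt8,\qquad b_k=|\beta_k|^2=\tfrac12\sin^2(\pi k/n),\qquad u_k=\beta_k\hat y_k.$$

Then $u_0=u_n=0$. Expanding $\sin^2(\pi j/n)$ into exponentials shows that

$$\widehat{By}_k=b_k\hat y_k,\qquad\widehat{Ay}_k=\tfrac14\bar\beta_k(2u_k-u_{k-1}-u_{k+1}).$$

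Thus $A[y]=\frac14\sum_k|u_{k+1}-u_k|^2$. Apply Hardy's inequality from both ends and use $b_k\ge2\min(k,n-k)^2/n^2$. This gives $A[y]\ge\|y\|^2/(16n^2)$, so Lemma 8 applies with $\mu_0=1/(4n)$.

Let $\gamma=c/(n\log^4n)$, and suppose that $z,y$ satisfy (13). For bounded $n$, the bound $B[y]\le3\gamma$ is impossible once $c$ is small. We may therefore assume that $n$ is large.

Put $m=\lceil\sqrt n\rceil$. Since $b_k\gtrsim1/n$ on $[m/4,n-m/4]$,

$$\|\hat y\|_{[m/4,\,n-m/4]}\lesssim\sqrt{n\gamma}.\tag{16}$$

Put $s=z-1$, $g=Q(z)y$ and $v_k=nu_k/k$. For $k\le n/2$, $|v_k|$ is comparable to $|\hat y_k|$, and

$$(Jv)_k=\frac{4kn}{\bar\beta_k}\hat g_k-\frac{4k^2(s+b_k)^2}{b_k(1-b_k)}v_k.$$

For $k\le4m$, we have $b_k\lesssim1/n\lesssim\omega$. Since $s^2=-\omega^2z$,

$$\frac{4k^2}{b_k(1-b_k)}=\frac{8n^2}{\pi^2}\big(1+O(b_k)\big),\qquad(s+b_k)^2=-\omega^2+O(\omega^3+\omega b_k).$$

Take $\nu=\sqrt8\,n\omega/\pi$. By (13),

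$$\frac{\|(J-\nu^2)v\|_{[1,4m]}}{1+\nu}\lesssim n\big(\gamma+\omega^2+\sqrt{\gamma/n}\big)\lesssim\sqrt{n\gamma}.$$

Lemma 9 and (16) now give $\|\hat y\|_{[1,m]}\lesssim\sqrt{n\gamma}\log^2n=\sqrt c$. The same argument applies to the indices $n-k$. Together with (16), this yields $1=\|y\|\lesssim\sqrt c$, which is false for small $c$. ■

### D. Proof of Lemma 3

For bounded $n$, the choice $A=B$ has $S\succeq B\succeq cI$ on $\mathbf 1^\perp$. Then (13) is impossible for a small constant $\gamma$, and Lemma 8 gives the claim. Consider the main construction.

For $t\in\mathcal T$, we have $(Ay)_t=0$ and $(By)_t=\mu(y_t-y_{t'})$. Let $y\perp\mathbf 1$, and let $y_\circ$ be its mean outside $\mathcal T$. By (4),

$$\|y\|^2\le3\sum_{i\notin\mathcal T}|y_i-y_\circ|^2+2\sum_{t\in\mathcal T}|y_t-y_{t'}|^2\lesssim\mu^{-2}\big(A[y]+\|By\|^2\big).$$

By (6), Lemma 8 applies with $\mu_0=c\mu$.

Let $\gamma=\epsilon\mu$ with $\epsilon$ small, and suppose that $z,y$ satisfy (13). Put $x=W^{-1}y$, $s=z-1$ and $g=Q(z)y$. Then

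$$1\le\|x\|\le2,\qquad B[x]\le12\gamma,\qquad\|B_{\mathcal T}x\|\lesssim\sqrt{\mu\gamma},\qquad\mu\lesssim\omega\lesssim\sqrt\epsilon,$$

where we used $\|B_{\mathcal T}\|_2\le2\mu$.

Since $B=A+B_{\mathcal T}$, we have $B^2+AW=A+B_{\mathcal T}B$. Therefore

$$g=s^2x+Ax+(2sI+B_{\mathcal T})Bx.\tag{17}$$

Substitute $Ax=Bx-B_{\mathcal T}x$. As $\|2sI+B_{\mathcal T}\|_2\le\frac12$ for small $\epsilon$, we obtain $\|Bx\|\lesssim\omega^2+\sqrt{\mu\gamma}$.

Next restrict (17) to $\mathcal T$, where $Ax=0$ and $Bx=B_{\mathcal T}x$:

$$\omega^2\|x\|_{\mathcal T}\lesssim\gamma\omega+\omega\sqrt{\mu\gamma}+\mu\big(\omega^2+\sqrt{\mu\gamma}\big).$$

Hence $\|x\|_{\mathcal T}^2\lesssim\epsilon$. Also,

$$\sum_{t\in\mathcal T}|x_t-x_{t'}|^2\le B[x]/\mu\lesssim\epsilon,\qquad\mathcal L'[x]\le4dB[x]\lesssim\epsilon.$$

Now (5) gives $\|x\|^2\lesssim\epsilon$, which contradicts $\|x\|\ge1$. ■

### E. Proof of Proposition 2

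We use the following theorem of Kyng, Luh and Song [17, Theorem 1.4]. Let $v_e$ be finitely many vectors, and let $\xi_e$ be independent real random variables with finite support. Then some outcome satisfies

$$\Big\|\sum_e(\xi_e-\mathbb E\xi_e)v_ev_e^*\Big\|_2\le4\Big\|\sum_e\operatorname{Var}(\xi_e)(v_ev_e^*)^2\Big\|_2^{1/2}.\tag{18}$$

The choice of sampling probabilities by effective resistance comes from [18].

*Step 1: Trees with many leaves.* Choose a maximal family of vertex-disjoint copies of $K_{1,3}$. Every vertex of degree at least three is within distance one of their union, so every vertex is within distance $\ell+1$. Breadth-first growth extends the family to a spanning forest. Each of its trees has bounded size and a vertex of degree at least three.

Contract these trees, and take a rooted spanning tree of the resulting bounded-degree graph. Repeatedly cut off a minimal descendant subtree with at least $1281$ nodes, and merge the remainder into the last piece. Undoing the contraction partitions $\mathcal G$ into trees of bounded size, which we call *cells*. Each cell has at least $1281$ branch vertices, and hence more than $1280$ leaves.

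*Step 2: Light cells.* Contract the cells and delete loops. This gives a connected multigraph of bounded degree, with Laplacian $\mathcal L_0$. Let $\rho_e$ be the effective resistance of its edge $e$. Then $\rho_e\gtrsim1$, and by Kirchhoff's theorem $\rho_e$ is the probability that $e$ lies in a uniform spanning tree. Put $t_u=\sum_{e\ni u}\rho_e$, and call a cell $u$ *light* if $t_u\le4$.

Let $\varphi$ be a function on cells. In a rooted spanning tree, an edge from a child $u$ to its parent $v$ satisfies

$$|\varphi_u|^2+|\varphi_v|^2\le3|\varphi_u|^2+2|\varphi_u-\varphi_v|^2.$$

Summing over the tree and averaging over trees gives $\sum_ut_u|\varphi_u|^2\le3\|\varphi\|^2+2\mathcal L_0[\varphi]$. Since $t_u>4$ on the other cells,

$$\|\varphi\|^2\le4\sum_{u\text{ light}}|\varphi_u|^2+2\mathcal L_0[\varphi].\tag{19}$$

*Step 3: Few edges at light cells.* For $e=\{u,v\}$, let $\iota_e$ be the indicator vector of its light endpoints, and put

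$$v_e=\Big((\mathcal L_0^\dagger)^{1/2}(\mathbf 1_u-\mathbf 1_v),\ \sqrt{\rho_e/8}\;\iota_e\Big).$$

Then $\|v_e\|^2\le\frac54\rho_e$. Both diagonal blocks of the positive semidefinite matrix $\sum_ev_ev_e^*$ are at most $I$, so its norm is at most $2$.

Let $q_e=\min\{1,160\rho_e\}$. Let $\xi_e$ equal $1/q_e$ with probability $q_e$, and $0$ otherwise. Its mean is $1$ and its variance is at most $1/(160\rho_e)$. The right side of (18) is therefore at most $\frac12$.

Take an outcome satisfying (18). Let $\mathcal F=\{e:\xi_e\ne0\}$, with unweighted Laplacian $\mathcal L_{\mathcal F}$. The first block and $q_e\gtrsim1$ give $\mathcal L_0\preceq C\mathcal L_{\mathcal F}$. At a light cell $u$, the diagonal entry of the second block gives

$$\frac{\deg_{\mathcal F}(u)}{1280}\le\sum_{e\in\mathcal F,\,e\ni u}\frac{\rho_e}{8q_e}\le\frac{t_u}8+\frac12\le1.$$

*Step 4: The backbone.* Each light cell thus has a leaf $t$ that meets no edge of $\mathcal F$. Put one such leaf in $\mathcal T$, and let $t'$ be its neighbor in the cell. The backbone consists of $\mathcal F$ and the cells with these leaves removed.

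Given $x$, let $\varphi_u$ be its value at a backbone vertex of cell $u$, chosen to be $t'$ when $u$ is light. The cells have bounded size and remain connected, so

$$\sum_u\sum_{i\in u\setminus\mathcal T}|x_i-\varphi_u|^2\lesssim\mathcal L'[x],\qquad\mathcal L_0[\varphi]\lesssim\mathcal L_{\mathcal F}[\varphi]\lesssim\mathcal L'[x].\tag{20}$$

Together, (19) and (20) give (5).

Finally, extend $\varphi$ to all workers as a constant on each cell. Its $\mathcal L$-energy is $\mathcal L_0[\varphi]$, so $p_*\min_c\sum_u|u|\,|\varphi_u-c|^2\le\mathcal L_0[\varphi]$. With (20) and $p_*\le2d$, this gives (4). ■

### F. Proof of Theorem 6

Assume $\Gamma<\infty$. For identical scalar functions $f_i(x)=hx^2/2$ with small $h>0$, the method is gradient descent, and

$$\sum_{r\ge0}\mathcal M_r=\frac{hx_0^2}{\tau(2-\eta h)}\ge\frac\Delta\tau.$$

Thus $\Gamma\ge1/(\tau L)$. It remains to bound $\tau L$.

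Take $f_i(x)=-hx^2/2+b_ix$ with $0\le h\le L$, $b\perp\mathbf 1$ and $x_0=0$. Put

$$q=1+\eta h,\qquad\delta=q^K-1,\qquad\beta=q^{K-1},\qquad\kappa=\frac1K\sum_{k<K}q^k.$$

Then $\delta\ge\tau h$ and $1\le\kappa\le\beta\le1+\delta$. With $u_r=\tau(\Lambda^{(r)}-b)$, the iteration (1) stays in $\mathbf 1^\perp$ and reads

$$X^{(r+1)}=(q^KI-\beta B)X^{(r)}+\kappa u_r,\qquad u_{r+1}=u_r+B\big(WX^{(r)}-X^{(r+1)}\big)-AWX^{(r)}.$$

Eliminating $u_r$ gives $\sum_rX^{(r)}z^{-r}=-\kappa\tau zP_h(z)^{-1}b$, where, on $\mathbf 1^\perp$,

$$P_h(1+s)=s^2I+s\big((\beta+\kappa)B-\delta I\big)+\kappa(B^2+AW).$$

*Lemma 10:* For every $h\in[0,L]$, all roots of $\det P_h$ lie in $|z|<1$.

*Proof:* The roots depend continuously on $h$. Suppose the claim fails, and take the least $h$ at which it does. Choose a real $b$ for which $P_h(z)^{-1}b$ has a pole with $|z|\ge1$.

If $h=0$, then $\Delta=0$ and $\sum_r\|X^{(r)}\|^2=\infty$, which contradicts (9).

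If $h>0$, all roots satisfy $|z|\le1$. For some $j\ge0$, the sequence $X^{(r)}$ is then $r^j$ times a nonzero trigonometric sum, plus $o(r^j)$. Thus $\sum_{r<R}\mathcal M_r=\Omega(R^{2j+1})$. All gradients in the first $R$ rounds are evaluated in an interval $[-\varrho,\varrho]$ with $\varrho=O(R^j)$. Here the constants may depend on everything except $R$.

Outside this interval, continue each $f_i$ with a continuous gradient and second derivative $+h$. The first $R$ rounds and $\zeta$ are unchanged. The new problem obeys Assumption 2 with $\Delta=h\varrho^2=O(R^{2j})$. This contradicts (9) for large $R$. ■

For parts 1 and 2, take $h=L$, so that $1+\Gamma\ge(1+\delta)/\delta$.

*Part 1.* The matrices $A$ and $B$ have a common eigenvector in $\mathbf 1^\perp$ whose $B$-eigenvalue is the smallest one, $\lambda\le p$. On it, $P_L$ is a scalar monic quadratic. The product of its roots is its value at $s=-1$, which is at least $(1+\delta)(1-2\lambda)$. By Lemma 10, this product is less than $1$. Hence $\delta/(1+\delta)<2p$.

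*Part 2.* The claim is trivial if $p_*>\frac12$, so assume otherwise. For real $s\ge0$, the matrix $P_L(1+s)W^{-1}$ is symmetric and nonsingular. It is positive definite for large $s$, and therefore also at $s=\delta/2$.

Evaluate its quadratic form at $Wx$, where $x$ is a unit eigenvector of $\mathcal L$ for $p_*$. We have

$$B[x]\le p_*,\qquad W[x]\ge\tfrac12,\qquad A[Wx]\le\bar a\big(2p_*+4d\|Bx\|^2\big)\le6d\bar ap_*.$$

Positivity gives

$$\delta^2/8\le(1+\delta)(1+\delta+6d\bar a)p_*\le(1+\delta)^2(1+6d\bar a)p_*,$$

which is the claim.

*Part 3.* We adapt Kahan's triangularization argument [19]. Let $A'=W^{1/2}AW^{1/2}$ and $t=\|A'\|_2^{1/2}$, which we may assume positive. On $\mathbf 1^\perp\oplus\mathbf 1^\perp$, put

$$M=\begin{pmatrix}W&tI\\-A'/t&W\end{pmatrix},\qquad M^2=\begin{pmatrix}W^2-A'&2tW\\-(A'W+WA')/t&W^2-A'\end{pmatrix}.$$

The eigenvalues of $M$ are the roots of $\det P_0$, so they lie in the unit disk. The skew-Hermitian part of $M^2$ has norm at most $2t$.

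In a Schur basis, the strictly upper triangular part of $M^2$ is twice that of its skew-Hermitian part. A dyadic block decomposition shows that triangular truncation increases the norm by a factor of at most $\lceil\log_22n\rceil$. Hence

$$t^2-1\le\|M^2\|_2\le1+4t\lceil\log_22n\rceil.$$

It follows that $\bar a\le\|A\|_2\le2t^2=O(\log^2n)$. ■
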